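# Concentration Inequalities For Euler Schemes By Perturbation Of The Noise

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the Poincaré inequality of Malrieu and Talay for the explicit Euler scheme. It holds in any dimension, for $\mathcal C^1$ coefficients with bounded derivatives and a bounded diffusion coefficient. The proof uses only Hermite polynomials, one integration by parts and one linear recursion. For a constant diffusion coefficient and a gradient drift, the same recursion and Gross's inequality give their Logarithmic Sobolev inequalities, for the explicit scheme (bounded Hessian) and the implicit scheme (uniformly convex potential). The original Poincaré constant is incorrect, and the original Logarithmic Sobolev constant of the explicit scheme needs a further restriction on the step. We prove corrected statements and show by examples that the corrections are needed.

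## 1 Poincaré And Logarithmic Sobolev Inequalities

Non-asymptotic confidence intervals for a Monte Carlo method follow from functional inequalities for the law which is actually simulated. For a stochastic differential equation, this is the law of a discretization scheme. We first recall the two inequalities involved.

**Definition 1 (Poincaré inequality).** *The law of an $\mathbb R^d$ valued random variable $X$ satisfies a Poincaré inequality with constant $C$ when*
$$\operatorname{Var} f(X)\le C\,\mathbb E|\nabla f(X)|^2$$
*for every $\mathcal C^1$ function $f$ such that $f(X)$ and $\nabla f(X)$ are square integrable.*

**Definition 2 (Logarithmic Sobolev inequality).** *It satisfies a Logarithmic Sobolev inequality with constant $C$ when, for the same functions,*
$$\mathbb E\big[f^2(X)\log f^2(X)\big]-\mathbb E f^2(X)\,\log\mathbb E f^2(X)\le C\,\mathbb E|\nabla f(X)|^2 .$$

*Remark 1.* The laws considered below have moments of all orders, and the inequalities are void when the energy is infinite. Our statements therefore cover all $\mathcal C^\infty$ functions with polynomial growth, which is the class used in [10].

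Malrieu and Talay [10, Theorem 1] obtain a Poincaré inequality for the Euler scheme by a semigroup argument with three ingredients:

- a decomposition of the variance along the iterates $K^jf$ of the transition kernel;
- the Gaussian Poincaré inequality, applied at each step;
- a commutation relation between $K$ and the gradient.

Liu, Majka and Monmarché [9, Theorem 2.6] give an abstract version for Wasserstein contractive kernels. The shortest form of the argument known to us is an induction on the number of steps, based on a mixture criterion such as Srinivasan's [11, Theorem 3.2]. It has the same three ingredients. Another route, due to Djellout, Guillin and Wu [5, Section 3.2], proves a transportation inequality by coupling, under a mean square contraction assumption.

Our proof uses none of the three ingredients, and no coupling. We write a covariance as the mean of a single directional derivative with respect to the noise, and we bound this derivative. The kernel never appears, so the regularity of $K^jf$ need not be checked. No functional inequality is assumed: the Gaussian Poincaré inequality is the case of one step. The gain lies in what the proof depends on. If one takes the Gaussian inequality and the regularity of $K^jf$ for granted, the induction above is about as short.

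The tools have known origins. Chernoff [3] proved the Gaussian Poincaré inequality with Hermite polynomials. Sorting a Hermite expansion by its last variable underlies the discrete Clark–Ocone formula of Akahori, Amaba and Okuma [1]. Martingale representation and integration by parts were combined on path spaces by Fang [6] and by Capitaine, Hsu and Ledoux [2]. Our argument may be viewed as a first order form of the coupling in [5], which involves the same mean square constant; see also [4] for Poincaré inequalities derived from triangular transport maps. We have not found the resulting proof for Euler schemes in the literature.

We end this section with some notation. Fix a step $\gamma>0$, an integer $n\ge1$ and a deterministic starting point $X_0$. Let $Y_1,\dots,Y_n$ be independent $\mathcal N(0,I_d)$ vectors. Every random variable $Z$ is regarded as a function of $Y=(Y_1,\dots,Y_n)\in\mathbb R^{nd}$, and $\|Z\|:=(\mathbb E|Z|^2)^{1/2}$.

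A *direction* is a vector $u=(u_1,\dots,u_n)\in(\mathbb R^d)^n$, which may depend on $Y$. We set
$$\partial_uZ:=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}Z(Y+\varepsilon u).$$
The direction is *adapted* if each $u_k$ depends on $Y_1,\dots,Y_k$ only.

All our constants come from the following fact. If nonnegative numbers satisfy $v_0=0$ and $v_k\le a\,v_{k-1}+s\,t_k$, then, by iteration and the Cauchy–Schwarz inequality,
$$v_n^2\le\Big(s\sum_{k=1}^n a^{n-k}t_k\Big)^2\le\Big(s^2\sum_{k=0}^{n-1}a^{2k}\Big)\sum_{k=1}^n t_k^2. \tag{1}$$

## 2 A Poincaré Inequality For Euler Schemes In Any Dimension

The Euler scheme for $dX_t=b(X_t)\,dt+\sqrt2\,\sigma(X_t)\,dB_t$ on $\mathbb R^d$ is
$$X_k=X_{k-1}+\gamma\, b(X_{k-1})+\sqrt{2\gamma}\,\sigma(X_{k-1})Y_k. \tag{2}$$
We write $\sigma_1,\dots,\sigma_d$ for the columns of $\sigma$, and $\rho(M)$ for the largest eigenvalue of a symmetric matrix $M$.

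**Theorem 1.** *Let $b$ and $\sigma$ be of class $\mathcal C^1$ with bounded derivatives, and let $\sigma$ be bounded. Then the law of $X_n$ satisfies a Poincaré inequality with constant*
$$C_{\gamma,n}:=2\gamma c\sum_{k=0}^{n-1}(C_\gamma)^k,$$
*where $c:=\sup_x\rho(\sigma\sigma^*)(x)$ and*
$$C_\gamma:=\sup_x\,\rho\Big[(I_d+\gamma\operatorname{Jac}b)^*(I_d+\gamma\operatorname{Jac}b)+2\gamma\sum_{j=1}^d(\operatorname{Jac}\sigma_j)^*\operatorname{Jac}\sigma_j\Big](x).$$

*Remark 2.* This is [10, Theorem 1] with its constant corrected, and without the assumption that $b$ is bounded. The constant stated there is
$$\gamma c\sum_{k=0}^{n-1}(\widetilde C_\gamma)^k,\qquad \widetilde C_\gamma:=\sup_x\rho\big[I_d+\gamma(\operatorname{Jac}b+(\operatorname{Jac}b)^*)+2\gamma\sigma\sigma^*\big](x), \tag{3}$$
and Section 4 shows that it is false. Once the missing factors 2 are restored, the argument of [10] yields $C_{\gamma,n}$ with $C_\gamma$ replaced by $\sup_x\mathbb E\,\rho(AA^*)$, where $A$ is the Jacobian matrix of one step. Our $C_\gamma$ equals $\sup_x\rho(\mathbb E\,A^*A)$, which is never larger. It is $1+O(\gamma)$, as intended in [10, Remark 2].

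The following lemma does not involve the scheme.

**Lemma 1.** *Let $G$ be a polynomial in $Y$ with $\mathbb EG=0$. There is an adapted polynomial direction $u$ with $\|u\|\le\|G\|$ such that*
$$\mathbb E[FG]=\mathbb E[\partial_uF] \tag{4}$$
*for every $\mathcal C^1$ function $F$ of $Y$ for which $F$ and $\nabla F$, multiplied by any polynomial, are integrable.*

*Proof.* List the scalar coordinates of $Y_1,\dots,Y_n$, in this order, as $\xi_1,\dots,\xi_{nd}$. The Hermite polynomials are given by $H_0=1$ and $H_{m+1}(t)=tH_m(t)-H_m'(t)$. The products $H_\alpha:=\prod_jH_{\alpha_j}(\xi_j)$ are orthogonal, and $\|H_\alpha\|^2=\alpha!$.

Write $G$ as a finite sum $\sum_{\alpha\ne0}g_\alpha H_\alpha$. Let $j(\alpha)$ be the *last* index $j$ with $\alpha_j\ne0$, let $e_j$ be the $j$-th unit multi-index, and set
$$w_j:=\sum_{\alpha:\ j(\alpha)=j}g_\alpha H_{\alpha-e_j},\qquad u:=(w_1,\dots,w_{nd}).$$
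As $w_j$ depends on $\xi_1,\dots,\xi_j$ only, $u$ is adapted. By orthogonality,
$$\|u\|^2=\sum_\alpha g_\alpha^2\,(\alpha-e_{j(\alpha)})!\le\sum_\alpha g_\alpha^2\,\alpha!=\|G\|^2 .$$
The Hermite recursion gives $G=\sum_j(\xi_jw_j-\partial_jw_j)$. Gaussian integration by parts gives $\mathbb E[F(\xi_jw_j-\partial_jw_j)]=\mathbb E[w_j\,\partial_jF]$, and summing over $j$ yields (4). ∎

*Proof (Theorem 1).* Let $G$ and $u$ be as in Lemma 1, and set $V_k:=\partial_uX_k$. Differentiating (2) gives $V_0=0$ and
$$V_k=A(X_{k-1},Y_k)\,V_{k-1}+\sqrt{2\gamma}\,\sigma(X_{k-1})\,u_k, \tag{5}$$
where $A(x,y):=I_d+\gamma\operatorname{Jac}b(x)+\sqrt{2\gamma}\sum_jy^j\operatorname{Jac}\sigma_j(x)$. For fixed $x$ and $v$,
$$\mathbb E|A(x,Y_k)v|^2=|v+\gamma\operatorname{Jac}b(x)v|^2+2\gamma\sum_j|\operatorname{Jac}\sigma_j(x)v|^2\le C_\gamma|v|^2 .$$
Since $u$ is adapted, $(X_{k-1},V_{k-1})$ is independent of $Y_k$. The triangle inequality in (5) thus gives
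$$\|V_k\|\le\sqrt{C_\gamma}\,\|V_{k-1}\|+\sqrt{2\gamma c}\,\|u_k\|,$$
and (1) yields $\|V_n\|^2\le C_{\gamma,n}\|u\|^2\le C_{\gamma,n}\|G\|^2$.

Now let $f$ be as in Definition 1 and set $F:=f(X_n)$. By (5) with constant directions, the derivatives of $X_n$ grow at most polynomially in $Y$, so (4) applies to $F$. Hence
$$\mathbb E[FG]=\mathbb E\langle\nabla f(X_n),V_n\rangle\le\sqrt{C_{\gamma,n}}\;\|\nabla f(X_n)\|\,\|G\| .$$
Polynomials are dense in the Gaussian $L^2$ space, so we may let $G$ tend to $F-\mathbb EF$. This gives $\|F-\mathbb EF\|\le\sqrt{C_{\gamma,n}}\,\|\nabla f(X_n)\|$. ∎

## 3 Logarithmic Sobolev Inequalities For Euler Schemes With Additive Noise And Gradient Drift

We now take $\sigma=I_d$ and $b=-\nabla U$, with $U$ of class $\mathcal C^2$. The recursion for $V_k=\partial_uX_k$ can then be bounded pointwise, and Lemma 1 is not needed.

We use Gross's theorem [7]: in every dimension, the standard Gaussian law satisfies a Logarithmic Sobolev inequality with constant 2. Suppose that $|V_n|^2\le S|u|^2$ at every point and for every constant direction $u$. Then the gradient of $f(X_n)$ with respect to $Y$ has norm at most $\sqrt S\,|\nabla f(X_n)|$. Therefore
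$$\text{the law of }X_n\text{ satisfies a Logarithmic Sobolev inequality with constant }2S. \tag{6}$$

This is the classical stability under Lipschitz maps, and we claim no novelty for it. It is applied one step at a time in [8], together with a convolution lemma taken from [12]. Applying it once to the whole noise makes that lemma unnecessary, as well as the entropy decomposition and the commutation relation of [10].

### 3.1 The Explicit Scheme

**Theorem 2.** *Assume that $\operatorname{Hess}U$ is bounded, and let $q$ be the supremum over $x$ of the operator norm of $I_d-\gamma\operatorname{Hess}U(x)$. For the scheme (2), the law of $X_n$ satisfies a Logarithmic Sobolev inequality with constant $4\gamma\sum_{k=0}^{n-1}q^{2k}$.*

*In particular, if $\lambda I_d\le\operatorname{Hess}U\le\Lambda I_d$ and $\gamma(\lambda+\Lambda)\le2$, one may take*
$$D_{\gamma,n}:=\frac{4}{\lambda(2-\lambda\gamma)}\big(1-(1-\lambda\gamma)^{2n}\big),$$
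*read as $4n\gamma$ when $\lambda=0$.*

*Remark 3.* The constant $D_{\gamma,n}$ is that of [10, Theorem 2], where the only condition on the step is $\lambda\gamma<1$. Example 4 shows that this condition is not enough.

*Proof.* Equation (5) gives $|V_k|\le q|V_{k-1}|+\sqrt{2\gamma}\,|u_k|$, and the first claim follows from (1) and (6). Under the additional assumptions, the eigenvalues of $I_d-\gamma\operatorname{Hess}U$ lie in $[1-\gamma\Lambda,\,1-\gamma\lambda]$, and $1-\gamma\Lambda\ge-(1-\gamma\lambda)$. Thus $q\le1-\lambda\gamma$, and it remains to sum the geometric series. ∎

### 3.2 The Implicit Scheme

Assume that $\operatorname{Hess}U\ge\lambda I_d$ with $\lambda>0$. The map $x\mapsto x+\gamma\nabla U(x)$ is the gradient of a uniformly convex $\mathcal C^2$ function, hence a $\mathcal C^1$ diffeomorphism of $\mathbb R^d$. The relation
$$X_k+\gamma\nabla U(X_k)=X_{k-1}+\sqrt{2\gamma}\,Y_k \tag{7}$$
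therefore defines $X_k$ as a $\mathcal C^1$ function of $Y$.

**Theorem 3.** *Assume that $\operatorname{Hess}U\ge\lambda I_d$ with $\lambda>0$. For the scheme (7), the law of $X_n$ satisfies a Logarithmic Sobolev inequality with constant*
$$\overline D_{\gamma,n}:=\frac{4}{\lambda(2+\lambda\gamma)}\Big(1-\frac1{(1+\lambda\gamma)^{2n}}\Big).$$

*Remark 4.* This improves the constant of [10, Theorem 3] by the factor $1+\lambda\gamma$. It is optimal for $U(x)=\lambda|x|^2/2$, where $X_n$ is Gaussian with covariance matrix $\frac12\overline D_{\gamma,n}I_d$.

*Proof.* Differentiating (7) gives $(I_d+\gamma\operatorname{Hess}U(X_k))V_k=V_{k-1}+\sqrt{2\gamma}\,u_k$. Hence
$$(1+\lambda\gamma)|V_k|\le|V_{k-1}|+\sqrt{2\gamma}\,|u_k| .$$
By (1) and (6), the inequality holds with constant $4\gamma\sum_{k=1}^n(1+\lambda\gamma)^{-2k}=\overline D_{\gamma,n}$. ∎

## 4 Counterexamples To The Original Constants

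The proofs above do not use this section. The constant of Theorem 1 differs from (3) in three places, and we give one example for each. In these three examples $d=1$, $X_0=0$, $\gamma$ is fixed, and all the hypotheses of [10, Theorem 1] hold.

*Example 1 (the factor 2).* Take $b=0$, $\sigma=1$ and $n=1$. Then $\operatorname{Var}X_1=2\gamma$, while (3) equals $\gamma$.

*Example 2 (the term in $\gamma^2$).* Take $b=\sin$ and $\sigma=\varepsilon$. As $\varepsilon\to0$, dominated convergence shows that $X_k/\varepsilon$ tends in $L^2$ to the solution of $Z_k=(1+\gamma)Z_{k-1}+\sqrt{2\gamma}\,Y_k$, $Z_0=0$. Thus
$$\varepsilon^{-2}\operatorname{Var}X_n\longrightarrow2\gamma\sum_{k=0}^{n-1}(1+\gamma)^{2k}=\varepsilon^{-2}C_{\gamma,n},$$
so Theorem 1 is asymptotically sharp. On the other hand, $\widetilde C_\gamma\to1+2\gamma<(1+\gamma)^2$. Taking $n$ large shows that (3) remains false after multiplication by any fixed number.

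*Example 3 (the derivatives of $\sigma$).* Take $b=0$. Let $\sigma$ be smooth and even, with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. Set $p_k:=\mathbb P(|X_k|\le\frac12)$.

From any point of $[-\frac12,\frac12]$, the scheme leaves $(-1,1)$ in one step with probability at least $p:=\mathbb P(\sqrt{2\gamma}\,|Y_1|\ge2)$, and it then stops moving. The events $\{|X_k|\le\frac12,\ |X_{k+1}|\ge1\}$ are therefore disjoint. Hence $\sum_kp_k\le1/p$, and so $\liminf_n np_n=0$.

Let $f$ be smooth, odd and equal to 1 on $[\frac12,\infty)$. By symmetry, $\operatorname{Var}f(X_n)\ge1-p_n$, whereas $\mathbb Ef'(X_n)^2\le p_n\sup|f'|^2$. The best Poincaré constant $P_n$ of $X_n$ thus satisfies $\limsup_nP_n/n=\infty$.

Now replace $\sigma$ by $\varepsilon\sigma(\cdot/\varepsilon)$. The scheme becomes $\varepsilon X_n$, its best constant is $\varepsilon^2P_n$, and $c=\varepsilon^2$, $\widetilde C_\gamma=1+2\gamma\varepsilon^2$. If $\kappa$ times (3) were always a valid constant, letting $\varepsilon\to0$ would give $P_n\le\kappa\gamma n$ for all $n$, a contradiction.

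*Example 4 (the step in Theorem 2).* Take $d=2$ and $U(x)=(\lambda x_1^2+\Lambda x_2^2)/2$, with $0<\lambda\gamma<1$ and $\gamma(\lambda+\Lambda)>2$. After two explicit steps, the second coordinate is Gaussian with variance $2\gamma(1+(\gamma\Lambda-1)^2)$. Any Logarithmic Sobolev constant is at least twice this variance, which exceeds $D_{\gamma,2}=4\gamma(1+(1-\lambda\gamma)^2)$.

## 5 Applications

### 5.1 Constants Uniform In The Step

Under the assumptions of Theorem 1, let $L$ be a Lipschitz constant for both $b$ and $\sigma$, the latter in the Hilbert–Schmidt norm. Then
$$C_\gamma\le(1+\gamma L)^2+2\gamma L^2\le e^{2\gamma L(1+L)} .$$
Consequently, whenever $n\gamma\le T$,
$$C_{\gamma,n}\le2cT\,e^{2L(1+L)T}. \tag{8}$$
This bound depends only on $c$, $L$ and $T$.

### 5.2 Particle Systems In Mean Field Interaction

Consider $N$ particles in $\mathbb R^d$ with deterministic initial positions, independent standard Gaussian noises $Y_k^i$, and dynamics
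$$X_k^i=X_{k-1}^i+\frac\gamma N\sum_{j=1}^Nb(X_{k-1}^i,X_{k-1}^j)+\frac{\sqrt{2\gamma}}N\sum_{j=1}^N\sigma(X_{k-1}^i,X_{k-1}^j)\,Y_k^i .$$
Suppose that the kernels $b$ and $\sigma$ are $\mathcal C^1$ and $\ell$-Lipschitz in each variable, with the Hilbert–Schmidt norm for $\sigma$, and that $\rho(\sigma\sigma^*)\le c$.

This is a scheme of the form (2) on $\mathbb R^{Nd}$. Its diffusion matrix is block diagonal, so it obeys the same bound $c$. Its coefficients are $2\ell$-Lipschitz, because for all $v\in(\mathbb R^d)^N$,
$$\sum_i\Big(|v_i|+\frac1N\sum_j|v_j|\Big)^2\le4|v|^2 .$$
Thus (8) holds with $L=2\ell$, whatever the number of particles. In particular, for every $\mathcal C^1$ function $f$ with $|\nabla f|\le1$, and for $n\gamma\le T$,
$$\operatorname{Var}\Big(\frac1N\sum_{i=1}^Nf(X_n^i)\Big)\le\frac{2cT}{N}\,e^{4\ell(1+2\ell)T}.$$
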